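# AN ELEMENTARY PROOF OF THE LIMIT THEOREMS FOR NON-BATCHED QUANTILE SENSITIVITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the strong consistency and central limit theorem of Peng et al. (2017) for non-batched quantile sensitivity estimators, under their smoothness and moment conditions. The estimators are ratios of sample means of Lipschitz or weighted indicator functions, evaluated at the sample quantile of the same i.i.d. data. A single second-moment inequality, obtained by conditioning on the sample quantile, handles the dependence for both types. The only limit theorems used are the classical strong law and the scalar central limit theorem.

## 1 INTRODUCTION

Quantiles are used to set service guarantees and to measure financial risk, and their derivatives with respect to model parameters are needed in order to optimize either. For simulation models, such derivatives can be estimated by conditional Monte Carlo (CMC; Fu et al. 2009), by a kernel-based method (KB; Liu and Hong 2009), or by the generalized likelihood ratio method (GLR; Lei et al. 2017). None of these methods batches the data. Each averages over the same replications that produced the quantile estimate, so the summands are dependent.

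Peng et al. (2017) proved strong consistency and a central limit theorem for these estimators in a common framework. They bound bracketing numbers, invoke Glivenko-Cantelli and Donsker theorems, and pass from deterministic to random functions. They then combine the result with the asymptotic linear representation of the sample quantile and the delta method. Most of the work is done by the Donsker theorem, which rests on chaining.

Glynn et al. (2020) gave a simple proof of a central limit theorem for a sample mean function evaluated at a general estimated point, with quantile sensitivity as one application. We have consulted only its abstract and part of its bibliography, so our step-by-step comparison is with Peng et al. (2017).

A general estimated point may fall where the sample mean function is least accurate, and this is why one usually controls the error uniformly over a neighborhood. An order statistic is much better behaved. We show that if the output has a continuous distribution and $|g(x,\gamma)|\le w(x)$, then the sample mean of $g$, evaluated at any order statistic, has mean squared error at most $4E[w^2(X)]/n$. No continuity in $\gamma$ is needed, and the proof is one conditional mean and variance computation. We then add to the estimator a term of order $1/n$ that cancels the first-order effect of the quantile error. What remains is an ordinary i.i.d. sum. The argument needs no entropy bound, maximal inequality, weak convergence of processes, or limit distribution for the sample quantile.

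Both devices have precedents. Conditional independence given an order statistic is classical; see Kaufmann and Reiss (1992) for random vectors ordered by a real function. Stigler (1973) used such conditioning for the trimmed mean, and related conditioning appears in the analysis of multilevel splitting by Cérou and Guyader (2016). Removing the first-order effect of an estimated parameter is the idea of Neyman (1959); see also Randles (1982). Our contribution is the inequality, which we have not seen stated elsewhere, and the proof built on it.

Section 2 describes the estimators and states the theorem. Section 3 contains the whole proof. Section 4 compares the limiting variance with published simulation output, and Section 5 concludes.

## 2 QUANTILE SENSITIVITY ESTIMATION

Let $X$ be a vector of input random variables and $Z=h(X)$ the output, where $h$ and the law of $X$ may depend on a parameter $\theta$. As in Peng et al. (2017), $Z$ has a density $f$ and a distribution function $F$. We fix $\theta$ and $\alpha\in(0,1)$, suppress $\theta$ in the notation, and write $q=q_\alpha(\theta)=\sup\{y:F(y)\le\alpha\}$. Thus $F(q)=\alpha$.

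**A0** The density $f$ is continuous at $q$, and $f(q)>0$.

The quantity to be estimated is

$$
D\doteq\frac{dq_\alpha(\theta)}{d\theta}=-\frac{\partial_\theta F(q)}{f(q)}. \tag{1}
$$

This implicit differentiation formula is part of the setting of Peng et al. (2017), and we work with its right-hand side.

Let $X_1,X_2,\dots$ be i.i.d. copies of $X$, and let $Z_i=h(X_i)$. Put $k=\lceil\alpha n\rceil$, and let $Q_n=Z_{k:n}$ be the $k$th smallest of $Z_1,\dots,Z_n$. For any function $\varphi(x,\gamma)$, write

$$
\bar\varphi_n(\gamma)\doteq\frac1n\sum_{i=1}^n\varphi(X_i,\gamma).
$$

The estimator is

$$
\widehat D_n=-\frac{\bar\Phi^{(1)}_n(Q_n)}{\bar\Phi^{(2)}_n(Q_n)}, \tag{2}
$$

with an arbitrary value if the denominator vanishes. Its ingredients are unbiased at fixed levels $\gamma$:

**U** For $\gamma$ near $q$, the means $\mu_j(\gamma)\doteq E[\Phi^{(j)}(X,\gamma)]$ exist, with $\mu_1(\gamma)=\partial_\theta F(\gamma)$ and $\mu_2(\gamma)=f(\gamma)$.

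Two forms are considered, for $j=1,2$:

**M1** $\Phi^{(j)}(x,\gamma)=G_j(x,\gamma)$, measurable in $x$ and continuous in $\gamma$.

**M2** $\Phi^{(j)}(x,\gamma)=\Psi_j(x)\mathbf 1\{h(x)\le\gamma\}$, with $\Psi_j$ measurable.

Both forms are jointly measurable. CMC and KB have form M1, and GLR has form M2. The regularity conditions, again for $j=1,2$, are as follows.

**A1.1** $|G_j(x,\gamma_1)-G_j(x,\gamma_2)|\le K_j(x)|\gamma_1-\gamma_2|$ for a measurable $K_j\ge0$.

**A1.2** $E[K_j(X)]<\infty$.

**A1.3** $E[K_j^2(X)]<\infty$.

**A2.1** $E|\Psi_j(X)|<\infty$.

**A2.2** $E[\Psi_j^2(X)]<\infty$.

**A3** $\partial_\theta F(x)$ and $f(x)$ are differentiable in $x$ at $q$.

Under A3, define

$$
\Gamma\doteq\frac{\Phi^{(1)}(X,q)}{f(q)}-\frac{\partial_\theta F(q)}{f^2(q)}\Phi^{(2)}(X,q)+c\,\mathbf 1\{Z\le q\},
\qquad
c\doteq\frac{\partial_\theta F(q)f'(q)}{f^3(q)}-\frac{\partial^2_{x\theta}F(q)}{f^2(q)}. \tag{3}
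$$

**Theorem 1** Assume A0 and U.

(i) For form M1 under A1.1 and A1.2, and for form M2 under A2.1,
$$\widehat D_n\to D\quad a.s.$$

(ii) Assume also A3 and $\sigma^2\doteq Var(\Gamma)<\infty$. For form M1 under A1.1 and A1.3, and for form M2 under A2.2,
$$\sqrt n\,(\widehat D_n-D)\xrightarrow{d}N(0,\sigma^2).$$

**Remark.** This is Theorem 1 of Peng et al. (2017), including their refinement that first moments suffice for consistency. We have written out two premises that their statement leaves implicit. Condition U, discussed at the end of their Section 3, is what makes (2) an estimator of $D$. Finiteness of $\sigma^2$ is needed for the limit law to be defined, and it is automatic under A2.2.

## 3 ASYMPTOTIC ANALYSIS

We first prove the inequality, and then deduce Theorem 1 for both forms at once.

### 3.1 Conditioning on an Order Statistic

**Lemma 1** Let $F$ be continuous, let $1\le k\le n$, and put $Q=Z_{k:n}$. Suppose $g$ is jointly measurable and $|g(x,\gamma)|\le w(x)$ for all $x$ and $\gamma$, where $W\doteq E[w^2(X)]<\infty$. With $m(\gamma)\doteq E[g(X,\gamma)]$,

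$$
n\,E\big[(\bar g_n(Q)-m(Q))^2\big]\le 4W.
$$

*Proof.* Ties among the $Z_i$ have probability zero. Let $J$ be the index with $Z_J=Q$, and let $L=\{i:Z_i<Q\}$. Fix an index $j$ and a set $\ell$ of $k-1$ other indices. The event $\{J=j,\ L=\ell\}$ says that $Z_i<Z_j$ for $i\in\ell$ and $Z_i>Z_j$ for the remaining $i\ne j$. Given $X_j$, this places one separate constraint on each of $n-1$ independent observations. Two facts follow.

(a) Given $\mathscr H\doteq\sigma(J,L,X_J)$, the $X_i$ with $i\neq J$ are independent. The $k-1$ indexed by $L$ have the law of $X$ given $Z<\gamma$, and the other $n-k$ have the law of $X$ given $Z>\gamma$, both taken at $\gamma=Q$.

(b) Since $F(Z_j)$ is uniform, $U\doteq F(Q)$ has density $n\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}$ on $(0,1)$. The beta integral then gives
$$
E\Big[\frac{(k-1)^2}{U}\Big]=n(k-1),\qquad E\Big[\frac{(n-k)^2}{1-U}\Big]=n(n-k),
$$
the first identity being trivial for $k=1$ and the second for $k=n$.

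Let $m_-$ and $m_+$ be the means of $g(\cdot,Q)$ under the two laws in (a). By total expectation and Jensen's inequality,

$$
m(Q)=Um_-+(1-U)m_+,\qquad Um_-^2+(1-U)m_+^2\le W.
$$

Put $S\doteq\sum_{i=1}^n g(X_i,Q)-n\,m(Q)$. By (a),

$$
Var(S\mid\mathscr H)\le\sum_{i\ne J}E[w^2(X_i)\mid\mathscr H],\qquad E[S\mid\mathscr H]=g(X_J,Q)+B,
$$

where $B\doteq(k-1-nU)\,m_-+(n-k-n(1-U))\,m_+$. The Cauchy-Schwarz inequality gives $B^2\le WT$, with

$$
T\doteq\frac{(k-1-nU)^2}{U}+\frac{(n-k-n(1-U))^2}{1-U}
=\frac{(k-1)^2}{U}+\frac{(n-k)^2}{1-U}-n(n-2).
$$

By (b), $E[T]=n(n-1)-n(n-2)=n$. Finally,

$$
E[S^2\mid\mathscr H]\le\sum_{i\ne J}E[w^2(X_i)\mid\mathscr H]+2w^2(X_J)+2B^2
\le 2E\Big[\sum_{i=1}^n w^2(X_i)\,\Big|\,\mathscr H\Big]+2WT.
$$

Taking expectations yields $E[S^2]\le4nW$, which is the claim. □

**Remark.** No uniform bound lies behind Lemma 1. Take $X=(Z,V)$ with $V$ uniform on $(0,1)$ and independent of $Z$. Let $g(X,\gamma)=\pm1$ according to the $\lceil1/|\gamma-q|\rceil$th binary digit of $V$, and let $g(X,q)=0$. Then $m=0$, and almost surely the supremum of $|\bar g_n|$ over every neighborhood of $q$ equals 1 for every $n$. Nevertheless $E[\bar g_n(Q)^2]\le4/n$.

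### 3.2 Main Results

The forms M1 and M2 enter only through the next observation.

**Lemma 2** Let $p\in\{1,2\}$. Let $\varphi$ be a finite linear combination of constants, functions of form M1 with Lipschitz coefficient $K(X)\in L_p$, and functions of form M2 with weight $\Psi(X)\in L_p$. Then there are functions $w_\delta$, $\delta>0$, with $w_\delta(X)\in L_p$, such that

$$
|\varphi(x,\gamma)-\varphi(x,q)|\le w_\delta(x)\ \text{ for }|\gamma-q|\le\delta,
\qquad \lim_{\delta\downarrow0}E[w_\delta^p(X)]=0. \tag{4}
$$

*Proof.* For form M1 take $w_\delta=\delta K$. For form M2 take $w_\delta=|\Psi|\,\mathbf 1\{|h-q|\le\delta\}$, and use dominated convergence and $P(Z=q)=0$. For a linear combination, use the triangle inequality. □

*Proof of* **Theorem 1**. (i) By A0, $F(q-\delta)<\alpha<F(q+\delta)$ for every $\delta>0$. Since $k/n\to\alpha$, the strong law shows that almost surely, for all large $n$, fewer than $k$ of $Z_1,\dots,Z_n$ are at most $q-\delta$ and at least $k$ are at most $q+\delta$. Hence $Q_n\to q$ a.s.

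Apply Lemma 2 to $\Phi^{(j)}$ with $p=1$. By the strong law,

$$
\limsup_{n\to\infty}\big|\bar\Phi^{(j)}_n(Q_n)-\bar\Phi^{(j)}_n(q)\big|
\le\lim_{n\to\infty}\frac1n\sum_{i=1}^n w_\delta(X_i)=E[w_\delta(X)]\quad a.s.
$$

Let $\delta\downarrow0$ along a sequence. Since $\bar\Phi^{(j)}_n(q)\to\mu_j(q)$ a.s., we obtain

$$
\bar\Phi^{(j)}_n(Q_n)\to\mu_j(q)\quad a.s.,\qquad j=1,2. \tag{5}
$$

As $\mu_2(q)\neq0$ and $D=-\mu_1(q)/\mu_2(q)$, part (i) follows.

(ii) By U, the constant in (3) can be written as $c=-\big(\mu_1'(q)+D\mu_2'(q)\big)/\big(\mu_2(q)f(q)\big)$. Define

$$
H(x,\gamma)\doteq\frac{\Phi^{(1)}(x,\gamma)+D\,\Phi^{(2)}(x,\gamma)}{\mu_2(q)}+c\,\big(\mathbf 1\{h(x)\le\gamma\}-\alpha\big),
$$

so that $H(X,q)=\Gamma-c\alpha$. Its mean is

$$
M(\gamma)\doteq E[H(X,\gamma)]=\frac{\mu_1(\gamma)+D\mu_2(\gamma)}{\mu_2(q)}+c\,(F(\gamma)-\alpha).
$$

The value of $D$ gives $M(q)=0$. Since $F'(q)=f(q)$, the value of $c$ gives $M'(q)=0$.

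Almost surely, exactly $k$ of $Z_1,\dots,Z_n$ are at most $Q_n$. Therefore, whenever the denominator of (2) is nonzero,

$$
\widehat D_n-D=-\frac{\mu_2(q)}{\bar\Phi^{(2)}_n(Q_n)}\Big(\bar H_n(Q_n)-c\Big(\frac kn-\alpha\Big)\Big).
$$

The ratio tends to 1 a.s. by (5), and $0\le k/n-\alpha<1/n$. By Slutsky's theorem and the symmetry of the normal law, it suffices to show that $\sqrt n\,\bar H_n(Q_n)\xrightarrow{d}N(0,\sigma^2)$. Write

$$
\sqrt n\,\bar H_n(Q_n)=\sqrt n\,\bar H_n(q)+\sqrt n\,M(Q_n)+R_n,
\qquad R_n\doteq\sqrt n\,\big(\bar H_n(Q_n)-\bar H_n(q)-M(Q_n)\big).
$$

The first term is a normalized sum of i.i.d. variables with mean 0 and variance $\sigma^2$, so it converges in distribution to $N(0,\sigma^2)$. We show that the other two terms tend to 0 in probability.

For the second term, apply Lemma 1 with $g(x,\gamma)=\mathbf 1\{h(x)\le\gamma\}$ and $w=1$. This gives $nE[(k/n-F(Q_n))^2]\le4$, so $\sqrt n\,(F(Q_n)-\alpha)$ is bounded in probability. Because $M(q)=M'(q)=0$ and $F'(q)>0$, we have $M(\gamma)=o(|F(\gamma)-\alpha|)$ as $\gamma\to q$. Since $Q_n\to q$, it follows that $\sqrt n\,M(Q_n)\to0$ in probability.

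For the third term, take $w_\delta$ from Lemma 2 with $\varphi=H$ and $p=2$; the indicator in $H$ has form M2 with weight 1. Apply Lemma 1 with $w=w_\delta$ and

$$
g(x,\gamma)=\big(H(x,\gamma)-H(x,q)\big)\mathbf 1\{|\gamma-q|\le\delta\}.
$$

On the event $\{|Q_n-q|\le\delta\}$ we have $R_n=\sqrt n\,(\bar g_n(Q_n)-m(Q_n))$. Thus, for every $\varepsilon>0$, Markov's inequality gives

$$
P(|R_n|>\varepsilon)\le P(|Q_n-q|>\delta)+\frac{4E[w_\delta^2(X)]}{\varepsilon^2}.
$$

Letting $n\to\infty$ and then $\delta\downarrow0$ completes the proof. □

**Remark.** The proof applies unchanged to any jointly measurable $\Phi^{(1)},\Phi^{(2)}$ that satisfy (4), with $p=1$ for part (i) and $p=2$ for part (ii). It also uses U only to identify the constants. Without U, suppose that $\mu_1,\mu_2$ exist near $q$ and are differentiable at $q$, and that $\mu_2(q)\ne0$. Then both conclusions hold with $D=-\mu_1(q)/\mu_2(q)$ and $\sigma^2=Var(H(X,q))$, the second provided this variance is finite. This covers KB with a fixed bandwidth, centered at its biased limit, which is the sense in which Peng et al. (2017) include it. A bandwidth that shrinks with $n$ is outside their Theorem 1 and ours.

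## 4 NUMERICAL RESULTS

As a check on (3), we evaluate $\sigma^2$ exactly for the example of Peng et al. (2017); no new simulation is run. Let $Z=\eta+\theta\zeta$ with $\eta,\zeta$ independent standard normal, and let $\phi$ be the standard normal density. Take $\alpha=1/2$ and $\theta=1$, the value to which their GLR formula corresponds. Then $q=D=0$, $f(0)=1/(2\sqrt\pi)$ and $c=\sqrt\pi$.

For CMC, $\Phi^{(1)}=-\zeta\phi(\gamma-\zeta)$ and $\Phi^{(2)}=\phi(\gamma-\zeta)$, which gives

$$
\Gamma=\sqrt\pi\,\big(\mathbf 1\{Z\le0\}-2\zeta\phi(\zeta)\big),\qquad \sigma^2=\frac\pi4+\frac5{3\sqrt3}.
$$

For GLR, $\Psi_1=(Z\zeta-1)/2$ and $\Psi_2=-Z/2$, which gives

$$
\Gamma=\sqrt\pi\,Z\zeta\,\mathbf 1\{Z\le0\},\qquad \sigma^2=\frac{7\pi}4.
$$

The average of $10^4$ independent runs should have standard error near $\sigma/(100\sqrt n)$. Table 1 shows close agreement with the published values.

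| | $n=10^4$ | $n=10^5$ | $n=10^6$ |
|---|---|---|---|
| CMC, predicted | $1.32\times10^{-4}$ | $4.18\times10^{-5}$ | $1.32\times10^{-5}$ |
| CMC, reported | $1.3\times10^{-4}$ | $4.2\times10^{-5}$ | $1.3\times10^{-5}$ |
| GLR, predicted | $2.34\times10^{-4}$ | $7.41\times10^{-5}$ | $2.34\times10^{-5}$ |
| GLR, reported | $2.3\times10^{-4}$ | $7.3\times10^{-5}$ | $2.3\times10^{-5}$ |

Table 1: Standard errors predicted by Theorem 1 and reported in Table 1 of Peng et al. (2017).

## 5 CONCLUSION

For i.i.d. replications with a continuous output distribution, the observations are conditionally independent given the sample quantile and their positions relative to it. The resulting second-moment inequality replaces empirical process theory in the analysis of non-batched quantile sensitivity estimators, and it yields the theorem of Peng et al. (2017) under the original conditions.

## REFERENCES

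Cérou, F., and A. Guyader. 2016. "Fluctuation analysis of adaptive multilevel splitting". *Annals of Applied Probability* 26 (6): 3319–3380.

Fu, M. C., L. J. Hong, and J.-Q. Hu. 2009. "Conditional Monte Carlo estimation of quantile sensitivities". *Management Science* 55 (12): 2019–2027.

Glynn, P. W., L. Fan, M. C. Fu, J.-Q. Hu, and Y. Peng. 2020. "Technical note — Central limit theorems for estimated functions at estimated points". *Operations Research* 68 (5): 1557–1563.

Kaufmann, E., and R.-D. Reiss. 1992. "On conditional distributions of nearest neighbors". *Journal of Multivariate Analysis* 42 (1): 67–76.

Lei, L., Y. Peng, M. C. Fu, and J.-Q. Hu. 2017. "Applications of generalized likelihood ratio method to distribution sensitivities and steady-state simulation". *Discrete Event Dynamic Systems*.

Liu, G., and L. J. Hong. 2009. "Kernel estimation of quantile sensitivities". *Naval Research Logistics* 56 (6): 511–525.

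Neyman, J. 1959. "Optimal asymptotic tests of composite statistical hypotheses". In *Probability and Statistics: The Harald Cramér Volume*, edited by U. Grenander, 213–234. Wiley.

Peng, Y., M. C. Fu, P. W. Glynn, and J.-Q. Hu. 2017. "On the asymptotic analysis of quantile sensitivity estimation by Monte Carlo simulation". In *Proceedings of the 2017 Winter Simulation Conference*. IEEE.

Randles, R. H. 1982. "On the asymptotic normality of statistics with estimated parameters". *Annals of Statistics* 10 (2): 462–474.

Stigler, S. M. 1973. "The asymptotic distribution of the trimmed mean". *Annals of Statistics* 1 (3): 472–477.
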